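# How Adaptive Must Exploration Be in Bandits with Graph Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Zhang obtained optimal regret on sparse weakly observable feedback graphs by recomputing the exploration rates in every round. We ask how much of this adaptivity is needed. Suppose the player may draw up its exploration plan only $r$ times, while exploitation stays fully adaptive. On cycles, and on every loopless observable graph of bounded out-degree with $N$ arms, we show that the mini-max regret is $\Theta\big((N+\frac{N\log N}{r})^{1/3}T^{2/3}\big)$. Thus adaptive exploration is necessary, and the right number of plans is $\Theta(\log N)$, however long the horizon. For stochastic losses, $O(\log^*N)$ plans suffice. The result follows from an algorithm and a lower bound that apply to every weakly observable graph. They also determine the regret of non-adaptive exploration on every such graph, and the whole trade-off on every regular bipartite graph, including hypercubes.

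## 1. Introduction

In the problem of bandit with graph feedback [MS11], the $N$ arms are the vertices of a directed graph $G$. In each of $T$ rounds the player pulls an arm, pays its adversarial loss, and sees the losses of its out-neighbors. An observable arm is *weakly observable* if it has no self-loop and some other arm does not reveal it either. To learn about such arms, the player may have to pull arms that it knows to be bad. This forced exploration raises the mini-max regret to order $T^{2/3}$ [ACDK15].

The algorithms of [ACDK15, CHLZ21] explore according to a fixed distribution. The latter has regret $O((\delta^*\log N)^{1/3}T^{2/3})$, where $\delta^*$ is the fractional weak domination number. He and Zhang [HZ22] improved this to $O(N^{1/3}T^{2/3})$ on cycles and to $O((\frac Nn\log n)^{1/3}T^{2/3})$ on the $n$-dimensional hypercube. Their exploration follows the state of the algorithm and can change in every round. They identify adaptive exploration as the key to the optimal bound on cycles. This suggests the following question.

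> *Is adaptive exploration necessary for optimal regret, and how many times must it adapt?*

To make the question precise, we let the player hold an *exploration plan*. The plan lists the future rounds in which the player will explore, and the arm to pull in each of them. In all other rounds the player pulls whatever it likes, using everything it has learned so far, but it does not read the losses of weakly observable arms. Some such convention is needed, since otherwise any exploration could be relabelled as exploitation.

Let $R_r^*(T)$ be the mini-max regret of players that adopt at most $r$ plans, at times they may choose adaptively. Then $r=1$ means non-adaptive exploration, and $R^*_T(T)$ is the usual mini-max regret $R^*(T)$. On sparse graphs the answer is as follows.

**Theorem 1.** *Let $G$ be a weakly observable graph of bounded out-degree with exactly $C$ weakly observable arms. For every $r\ge1$ and sufficiently large $T$,*
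$$R_r^*(T)=\Theta\Big(\Big(C+\frac{C\log C}{r}\Big)^{1/3}T^{2/3}\Big).$$

On a cycle, therefore, no non-adaptive exploration scheme removes the logarithm in [ACDK15, CHLZ21]. Removing it takes $\Theta(\log N)$ plans.

The theorem comes from two general bounds. Let $W$ be the set of weakly observable arms. For a vector $z$ of demands, let $D(z)$ be the least weight of a fractional dominating set that covers each arm $v$ at least $z(v)$ times. For nonempty $S\subseteq W$ define
$$\delta^*(S)=D(\mathbf 1_S),\qquad \kappa(S)=\min_{z\in[1,\infty)^S}\Big\{D(z)+\sum_{v\in S}e^{-z(v)}\Big\},\qquad \Lambda(S)=\kappa(S)+\delta^*(S)\log\delta^*(S).$$
We write $\delta^*=\delta^*(W)$ and $\kappa=\kappa(W)$. The parameter $\kappa$ is a convex relaxation of the choice of a partition in [HZ22]. Up to a constant, $\kappa^{1/3}$ is at most the coefficient of $T^{2/3}$ in their bounds, for every partition (Lemma 6).

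**Theorem 2.** *For every weakly observable graph and all $1\le r\le T$,*
$$R_r^*(T)\le16\Big(2\kappa+\frac{\delta^*\log\delta^*}{r}\Big)^{1/3}T^{2/3}+4\sqrt{NT\log(2eN)}.$$

So for large $T$, all the $T^{2/3}$ rates of [HZ22] are attained with $O(1+\log\delta^*)$ plans, and no partition has to be found.

**Theorem 3.** *Let $G$ be weakly observable and let $\varnothing\ne S\subseteq W$. Suppose that $S$ is independent or that $r=1$. For sufficiently large $T$,*
$$R_r^*(T)=\Omega\big((\Lambda(S)/r)^{1/3}T^{2/3}\big).$$

Taking $r=1$ and $S=W$ in the two theorems settles the non-adaptive case.

**Corollary 4.** *For every weakly observable graph and sufficiently large $T$,*
$$R_1^*(T)=\Theta\big((\kappa+\delta^*\log\delta^*)^{1/3}T^{2/3}\big).$$

We also obtain the whole trade-off for a family with arbitrary degrees.

**Theorem 5.** *Let $G$ be an undirected $d$-regular bipartite graph with $d\geq1$ and $N\ge4$. For every $r\geq 1$ and sufficiently large $T$,*
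$$R_r^*(T)=\Theta\Big(\Big(\frac Nd\Big(\log 2d+\frac{\log N}{r}\Big)\Big)^{1/3}T^{2/3}\Big).$$

Throughout, "sufficiently large" may depend on $G$ and $r$. Hidden constants are universal, except that they may depend on a degree or chromatic number that is assumed to be bounded.

The difficulty in Theorem 2 is that a plan lasts $T/r$ rounds. In that time the adversary can shift cumulative losses by far more than $T^{2/3}$, so the player's distribution may bear no resemblance to the one for which the plan was made. We therefore tie the exploration of an arm to the *largest probability it has ever had*. This record only grows, so stale plans can underestimate it badly only a few times. Records may rise for many arms, which dilutes exploration. We use a potential function that is negative entropy below the record and Tsallis entropy above it. Each new record then produces a negative regret term that pays for the dilution it causes.

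**Related Works.** The closest work is [HZ22], from which we take the idea of exploring an arm in proportion to the square root of its probability. Chen, He and Zhang [CHZ23] proved the lower bound for disjoint unions conjectured there. Recent algorithms [TI24, LY26] adapt the total amount of exploration but keep its distribution fixed. The estimator of [LY26] uses only exploration rounds for loopless arms, as in our convention. Restrictions on switching between arms are studied in [CCC+26], and bandits with decoupled queries in [AMS12]. We know of no earlier bound on adversarial regret in terms of the number of exploration plans.

Rounds of adaptivity are well understood in stochastic pure exploration, where about $\log^*N$ rounds give the optimal sample complexity [AAAK17, JSXC19]. If *all* decisions in an adversarial bandit are made in $r$ batches, the regret is $\Omega(T/r)$ [EKMM21]. Neither behavior occurs here.

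Several of our tools are borrowed. Negative regret from increasing learning rates appears in [BLE17, ALNS17]. In [ALNS17] a rate increases when a probability becomes small, while ours increases when it becomes large. The second-order correction to the losses follows [SL14, CLW21]. Potentials containing $(1-x)\log(1-x)$ are used in [ZLW19, ITH22]. Our lower bound compares a null instance with a mixture, as in [CHZ23], and hides the good arm in a short interval, as in [DGS15].

## 2. Preliminaries

Logarithms are natural. We write $\Delta$ for the probability simplex on the arms.

### 2.1 Graphs

Let $G=(V,E)$ be a directed graph with $|V|=N$, in-neighborhoods $N_{\rm in}(v)$ and out-neighborhoods $N_{\rm out}(v)$. A vertex $v$ is *strongly observable* if it has a self-loop or $N_{\rm in}(v)=V\setminus\{v\}$. Let $U$ be the set of these vertices and let $W=V\setminus U$. We always assume that $G$ is *weakly observable*, meaning that every vertex has an in-neighbor and $W\neq\varnothing$. An *independent set* spans no edges or self-loops.

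For $z\in\mathbb R^W_{\ge0}$, let
$$D(z)=\min\Big\{\sum_{u\in V}y(u):\ y\ge0,\ \sum_{u\in N_{\rm in}(v)}y(u)\ge z(v)\ \text{ for all }v\in W\Big\}.$$
Vectors on $S\subseteq W$ are extended by zero. The function $D$ is monotone, positively homogeneous and subadditive, and $\|z\|_\infty\le D(z)\le\|z\|_1$.

**Lemma 6.** *We have $1\le\delta^*\le\kappa\le\delta^*\big(2+\log\frac{|W|}{\delta^*}\big)\le2|W|$. Moreover, let $V_1,\dots,V_m$ be disjoint sets of sizes $n_k\ge2$ that cover $W$. If each $G[V_k]$ has a fractional dominating set of weight $\delta_k^*$, then $\kappa\le3\sum_k\delta_k^*\log n_k$.*

*Proof.* The first two inequalities are immediate. For the third, take $z\equiv1+\log(|W|/\delta^*)$. The fourth holds because $x(2-\log x)\le2$ on $(0,1]$. For the last claim, take $z=1+\log n_k$ on $V_k\cap W$. Block $k$ then contributes at most $\delta_k^*(1+\log n_k)+1/e\le3\delta_k^*\log n_k$. ∎

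### 2.2 Bandit with Graph Feedback and Exploration Plans

The adversary fixes $\ell^{(1)},\dots,\ell^{(T)}\in[0,1]^V$. A *plan* assigns to each remaining round either an arm or the symbol $\bot$. The player adopts a plan before round 1 and may replace it at the start of any later round. Round $t$ takes one of two forms.

- **Exploration.** The plan names an arm $u$. The player pulls $A_t=u$ and reads $\ell^{(t)}(v)$ for all $v\in N_{\rm out}(u)$.
- **Exploitation.** The plan says $\bot$. The player pulls any arm $A_t$ and reads $\ell^{(t)}(v)$ for all $v\in N_{\rm out}(A_t)\cap U$.

Every decision may depend on a private random seed and on all losses read so far. The regret against an arm $v^*$ is $\mathbf E\sum_t\big(\ell^{(t)}(A_t)-\ell^{(t)}(v^*)\big)$. The *worst-case regret* is its supremum over $v^*$ and the losses. We define $R_r^*(T)$ as the infimum of the worst-case regret over players that always adopt at most $r$ plans. Clearly $R^*_r(T)\ge R^*(T)$.

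We use two known lower bounds.

**Proposition 7.** *Let $G$ be weakly observable and let $T$ be sufficiently large.*

1. *[ACDK15] $R^*(T)=\Omega(T^{2/3})$.*
2. *[CHLZ21] If $S$ is independent, $|S|\ge2$, and every vertex has at most $d$ out-neighbors in $S$, then $R^*(T)=\Omega((|S|/d)^{1/3}T^{2/3})$.*

### 2.3 Online Stochastic Mirror Descent

Consider a potential $\sum_v\psi_v(x(v))$. Assume each $\psi_v$ is continuous on $[0,1]$, has a positive continuous second derivative on $(0,1)$, and satisfies $\psi_v'(0+)=-\infty$. Its Bregman divergence is $B(p,x)=\sum_vB_v(p(v),x(v))$, where for scalars
$$B_v(p,x)=\int_x^p(p-s)\psi_v''(s)\,ds.\tag{1}$$
Decreasing $\psi_v''$ pointwise decreases $B_v$. The following standard fact comes from first-order optimality and the three-point identity.

**Proposition 8.** *Let $x\in\Delta$ have positive entries, let $g\in\mathbb R^V$, and let $x^+=\arg\min_{p\in\Delta}\langle p,g\rangle+B(p,x)$. Then $x^+$ has positive entries, and for every $\mathbf e\in\Delta$,*
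$$\langle x-\mathbf e,g\rangle\le B(\mathbf e,x)-B(\mathbf e,x^+)+\sum_v\sup_{p\in[0,1]}\big\{(x(v)-p)g(v)-B_v(p,x(v))\big\}.$$

## 3. The Upper Bound

### 3.1 Priorities and Potentials

Let $z$ attain the minimum defining $\kappa$, and set
$$L=1+\log\kappa,\quad K=\kappa+\frac{\delta^*L}{r},\quad\gamma=4\Big(\frac KT\Big)^{1/3},\quad\eta=\sqrt{\frac{\gamma}{6KT}},\quad\theta=\sqrt{\frac{\log(2eN)}{NT}}.$$
Since $\delta^*(1+\log(\kappa/\delta^*))\le\kappa$, we have $K\le2\kappa+\delta^*\log\delta^*/r$. It therefore suffices to prove the bound
$$16K^{1/3}T^{2/3}+4\sqrt{NT\log(2eN)}.$$
This exceeds $T$ if $\gamma>\frac14$ or $N\theta>\frac14$, so we assume $\gamma\le\frac14$ and $N\theta\le\frac14$.

The algorithm maintains a distribution $X^{(t)}\in\Delta$ and a *priority* $a_t(v)$ for each $v\in W$. With $h(s)=\min\{L,\sqrt{\kappa s}\}$, the priorities are
$$a_0(v)=z(v)+\frac Lr,\qquad a_t(v)=\max\big\{a_{t-1}(v),\,h(X^{(t)}(v))\big\}.$$
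Note that $D(a_0)\le K$ and $L\le\kappa\le K$. Hence $1\le a_t(v)\le K$, and $\eta a_t(v)\le\eta K\le\frac12$.

For $t\ge0$, let $B_t=\sum_v B_{t,v}$ be the divergence given by (1) with
$$\psi_{t,v}''(s)=\frac1{\eta s\max\{a_t(v),h(s)\}}\quad(v\in W),\qquad\psi''_{t,v}(s)=\frac1{\theta s(1-s)}\quad(v\in U).$$
For $v\in W$, the potential is negative entropy with learning rate $\eta a_t(v)$ wherever $h(s)\le a_t(v)$. Above that range it is Tsallis entropy, until $h$ reaches the cap $L$.

### 3.2 The Algorithm

Divide time into at most $r$ *epochs* of $\lceil T/r\rceil\le 2T/r$ rounds, the last possibly shorter. Let $\bar t$ be the first round of the epoch containing $t$.

> **Algorithm 1: Mirror Descent with Record Priorities**
>
> Set $X^{(1)}(v)=\frac1{2N}$ for $v\in U$, and $X^{(1)}(v)=\frac1{2N}+\frac{e^{-z(v)}}{2\sum_{w\in W}e^{-z(w)}}$ for $v\in W$.
>
> For $t=1,\dots,T$:
>
> 1. **Planning.** Compute $a_t$. If $t=\bar t$, find an optimal solution $y$ of the program $D(a_t)$ and draw a new plan. Independently for each round of the epoch, the plan names arm $u$ with probability $\gamma y(u)/D(a_t)+\theta$. All its other entries are $\bot$.
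> 2. **Sampling.** Follow the plan. If it says $\bot$, pull $A_t\sim X^{(t)}$.
> 3. **Estimating.** Let $q_t(v)$ be the conditional probability of reading $v$ in this round. Set $\hat\ell^{(t)}(v)=\ell^{(t)}(v)\mathbf 1[v\text{ is read}]/q_t(v)$. Set $b_t(v)=\eta a_t(v)/q_t(v)$ on $W$ and $b_t(v)=0$ on $U$.
> 4. **Updating.** $X^{(t+1)}=\arg\min_{p\in\Delta}\ \langle p,\hat\ell^{(t)}+b_t\rangle+B_t(p,X^{(t)})$.

The algorithm does not look at the plan's entry for round $t$ before that round. We therefore regard the entry as drawn in round $t$, both in the definition of $q_t$ and in the analysis. The total exploration probability is $\gamma+N\theta\le\frac12$. Writing $x=X^{(t)}(v)$, we have
$$q_t(v)\ge\frac{\gamma\,a_{\bar t}(v)}{D(a_{\bar t})}\quad(v\in W),\qquad q_t(v)\ge\max\Big\{\theta,\frac{x(1-x)}2\Big\}\quad(v\in U).\tag{2}$$
The second bound holds because $v\in U$ is revealed either by itself or by all other arms.

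### 3.3 Regret Decomposition

Fix an arm $v^*$ and let $\mathbf e\in\Delta$ be its indicator vector. The following four lemmas are proved in Appendix A.

**Lemma 9.** *The regret of Algorithm 1 against $v^*$ is at most*
$$B_0(\mathbf e,X^{(1)})+\mathbf E\sum_{t=1}^Tb_t(v^*)-\mathbf E\sum_{t=1}^T\Big(B_{t-1}(\mathbf e,X^{(t)})-B_t(\mathbf e,X^{(t)})\Big)+(\gamma+3N\theta)T.$$

The correction $b_t$ cancels the variance terms of the arms in $W$ and leaves only $b_t(v^*)$. A stale plan therefore matters only through its effect on $v^*$. We bound the first three terms in turn.

**Lemma 10.** $B_0(\mathbf e,X^{(1)})\le6/\eta+\log(2eN)/\theta$.

Let $\Gamma=\sum_{v\in W\setminus\{v^*\}}(a_T(v)-a_0(v))$ be the total growth in the priorities of the other arms.

**Lemma 11.** *On every run, $\sum_tb_t(v^*)\le\frac{6\eta T}{\gamma}(2K+\Gamma)$.*

We do not bound $\Gamma$, because the next lemma cancels it.

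**Lemma 12.** *On every run, $\sum_t\big(B_{t-1}(\mathbf e,X^{(t)})-B_t(\mathbf e,X^{(t)})\big)\ge\frac{\Gamma}{\eta\kappa}$.*

*Proof of Theorem 2.* Our parameters satisfy $\frac{6\eta T}\gamma=\frac1{\eta K}\le\frac1{\eta\kappa}$. By Lemmas 9–12, the regret is at most
$$\frac8\eta+\gamma T+\frac{\log(2eN)}\theta+3N\theta T=(4\sqrt6+4)K^{1/3}T^{2/3}+4\sqrt{NT\log(2eN)},$$
and $4\sqrt6+4<16$. ∎

## 4. The Lower Bound

A player with $r$ plans has an interval of length $\Omega(T/r)$ in which it is unlikely to replan when all arms of $S$ look alike. We make one arm better during that interval only. We must show that this is too faint both to be exploited and to trigger a new plan.

### 4.1 The Hard Instances

Fix a player with worst-case regret $R$, which is necessarily positive. Fix also a nonempty set $S\subseteq W$, an interval $J$ of rounds, and $\varepsilon\in(0,\frac12]$. Arms outside $S$ always have loss 1.

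- Under $\mathbf P_0$, all losses in $S$ are independent $\mathrm{Ber}(\frac12)$ variables.
- Under $\mathbf P_v$, for $v\in S$, the losses of $v$ during $J$ are $\mathrm{Ber}(\frac12-\varepsilon)$ instead.

We generate the player's view by giving each $v\in S$ a stack of independent bits $\xi_{v,1},\xi_{v,2},\dots$. The $i$-th read of $v$ during $J$ returns $\xi_{v,i}$. This does not change the law of the view. Let $n_v$ be the number of reads of $v$ during $J$.

Given integer cutoffs $\tau_v\ge0$, let $\mathbf Q_v$ be the law under which only the first $\tau_v$ bits of $v$ are biased. Its density with respect to $\mathbf P_0$ is
$$\rho_v=\prod_{i\le\tau_v}\big(1+2\varepsilon(1-2\xi_{v,i})\big).$$
Under $\mathbf P_0$, the $\rho_v$ are independent with mean one. For $k\geq1$ they satisfy
$$\mathbf E_0\rho_v^k\le\cosh(2k\varepsilon)^{\tau_v}\le\exp(2k^2\varepsilon^2\tau_v).\tag{3}$$
The laws $\mathbf P_v$ and $\mathbf Q_v$ agree on every event that does not depend on the bits $\xi_{v,i}$ with $i>\tau_v$. Two such events are $\{n_v>\tau_v\}$ and $\{A_t=v,\ n_v\le\tau_v\}$.

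Call a round *informative* if a loss in $S$ is read in it, and let $M$ be the number of informative rounds in the game. The next three lemmas are proved in Appendix B.

**Lemma 13.** *If $S$ is independent or the player uses one plan, then $\mathbf E_0M\le2R$ and $\mathbf E_vM\le2R$ for all $v\in S$.*

**Lemma 14.** *Let $\pi$ be a distribution on $S$ with $\sum_v\pi(v)^2\,\mathbf E_0\rho_v^2\le\frac1{64}$.*

1. *For every event $F$, $\sum_v\pi(v)\mathbf Q_v(F)\le\mathbf P_0(F)+\frac18$.*
2. *If $\sum_v\pi(v)\mathbf P_v(n_v>\tau_v)\le\frac38$, then $R\ge\varepsilon|J|/2$.*

**Lemma 15.** *There is a universal constant $\Lambda_0\geq32$ with the following property. If $\Lambda(S)\ge\Lambda_0$ and $f\in\mathbb R^S_{\ge0}$ satisfies $D(f)\le\Lambda(S)/4$, then $\sum_{v\in S}e^{-f(v)}\ge64$.*

### 4.2 Proof of Theorem 3

Write $\Lambda=\Lambda(S)$. If $\Lambda<\Lambda_0$, the theorem follows from Proposition 7(1). Assume $\Lambda\ge\Lambda_0$ and $T\ge r^2\Lambda$, and fix a player with at most $r$ plans.

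**Choosing the interval.** Take $32r$ disjoint intervals, each of length at least $T/(64r)$. For an interval $J$, let $F_J$ be the event that the plan is replaced in some round of $J$. Let $M_J$ be the number of informative rounds in $J$.

The law of the game under $\mathbf P_0$ does not depend on $J$ or $\varepsilon$. We have $\sum_J\mathbf P_0(F_J)<r$, and Lemma 13 gives $\sum_J\mathbf E_0M_J\le2R$. So each of the conditions
$$\mathbf P_0(F_J)\le\frac1{16},\qquad\mathbf E_0M_J\le\frac R{8r}$$
fails for fewer than $16r$ intervals. Fix an interval $J$ that satisfies both.

**Choosing the arm.** Let $\bar n(v)=\mathbf E_0n_v$. The expected numbers of informative pulls of the arms during $J$ are feasible for the program $D(\bar n)$. Hence $D(\bar n)\le R/(8r)$. Set
$$\tau_v=\lfloor16\bar n(v)\rfloor,\qquad\varepsilon=\min\Big\{\frac12,\sqrt{\frac{r\Lambda}{64R}}\Big\},\qquad f(v)=8\varepsilon^2\tau_v.$$
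Then $D(f)\le16\varepsilon^2R/r\le\Lambda/4$, so Lemma 15 gives $Z:=\sum_{v\in S}e^{-f(v)}\ge64$. Let $\pi(v)=e^{-f(v)}/Z$. By (3),
$$\sum_v\pi(v)^2\,\mathbf E_0\rho_v^2\le\sum_v\pi(v)^2e^{f(v)}=\frac1Z\le\frac1{64}.$$

**The player does not react.** Consider the plan held just before $J$, which is the initial plan if $J$ starts in round 1. Let $p_v$ be the number of reads of $v$ that this plan schedules during $J$. Then $p_v$ does not depend on the stacks, so it has the same law under $\mathbf Q_v$ and $\mathbf P_0$. Outside $F_J$ we have $n_v=p_v$. Therefore
$$\begin{aligned}\mathbf P_v(n_v>\tau_v)=\mathbf Q_v(n_v>\tau_v)&\le\mathbf P_0(p_v>\tau_v)+\mathbf Q_v(F_J)\\&\le\mathbf P_0(n_v>\tau_v)+\mathbf P_0(F_J)+\mathbf Q_v(F_J).\end{aligned}$$
Markov's inequality gives $\mathbf P_0(n_v>\tau_v)\le\bar n(v)/(\tau_v+1)\le\frac1{16}$. Averaging over $\pi$ and applying Lemma 14(1), we get
$$\sum_v\pi(v)\mathbf P_v(n_v>\tau_v)\le\frac3{16}+\frac18<\frac38.$$

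Lemma 14(2) now yields $R\ge\varepsilon T/(128r)$. If $\varepsilon<\frac12$, this gives $R^3\ge2^{-20}\Lambda T^2/r$. If $\varepsilon=\frac12$, then $R\ge T/(256r)\ge(\Lambda/r)^{1/3}T^{2/3}/256$, because $T\ge r^2\Lambda$. ∎

## 5. Applications

### 5.1 Graphs with Bounded Degree

*Proof of Theorem 1.* The upper bound follows from Theorem 2, since $\kappa\le2C$ and $\delta^*\le C$.

For the lower bound, let $d$ bound the out-degrees. The graph $G[W]$ has no self-loops and at most $dC$ edges. By Turán's theorem it has an independent set $S$ with $|S|\ge C/(2d+1)$. Proposition 7 gives $R_r^*(T)=\Omega(C^{1/3}T^{2/3})$. Also $\delta^*(S)\ge\max\{1,|S|/d\}$, so
$$\Lambda(S)\ge\delta^*(S)\big(1+\log\delta^*(S)\big)=\Omega(C\log C).$$
Theorem 3 supplies the remaining term. ∎

The rate $1/r$ is not special to sparse graphs. Suppose $G[W]$ has bounded chromatic number. By subadditivity of $D$, some color class $S$ has $\delta^*(S)=\Omega(\delta^*)$. Theorems 2 and 3 then give, for sufficiently large $T$,
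$$R_r^*(T)=\Theta\Big(\Big(\frac{\delta^*\log\delta^*}r\Big)^{1/3}T^{2/3}\Big)\qquad\text{whenever }1\le r\le\frac{\delta^*\log\delta^*}\kappa.$$

### 5.2 Regular Bipartite Graphs and Hypercubes

For unbounded degrees, Proposition 7 loses a logarithmic factor. The next lemma recovers it. Its proof, in Appendix C, shows that after a few reads of each arm the likelihood ratios are still spread evenly over neighborhoods. No choice of pulls can then focus on the good arm.

**Lemma 16.** *For $G$ as in Theorem 5 and sufficiently large $T$, $R^*(T)=\Omega\big((\frac Nd\log2d)^{1/3}T^{2/3}\big)$.*

*Proof of Theorem 5.* Here $W=V$ and $\delta^*=N/d$. Lemma 6 gives $\kappa\le\frac Nd(2+\log d)$, and Theorem 2 gives the upper bound.

One side $S$ of the bipartition is independent and has $\delta^*(S)=N/(2d)$. Hence $\Lambda(S)\ge\frac N{2d}\log\frac N{2d}$. Since $\log N=\log\frac N{2d}+\log2d$, Theorem 3 and Lemma 16 give the lower bound. ∎

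On these graphs, $\Theta(\log N/\log2d)$ plans are therefore necessary and sufficient for regret $O(R^*(T))$. For the hypercube with $N=2^n$ vertices and $n\geq2$,
$$R_r^*(T)=\Theta\Big(\Big(\frac{N\log n}n+\frac Nr\Big)^{1/3}T^{2/3}\Big).$$
So the rate of [CHLZ21] is the best possible with one plan, the rate of [HZ22] is the best possible overall, and reaching the latter takes $\Theta(n/\log n)$ plans.

### 5.3 Stochastic Losses

Our hard instances change their distribution at most twice. Without such changes, far fewer plans are enough. We record this for comparison. The proof, in Appendix D, adapts the elimination schemes of [AAAK17, JSXC19].

**Proposition 17.** *Suppose the loss vectors are i.i.d. across rounds. Then a player with $O(\log^*N)$ plans achieves expected regret $O(N^{1/3}T^{2/3})$ against every fixed arm.*

## 6. Conclusions and Future Work

Limiting exploration to $r$ plans adds at most $O(\delta^*\log\delta^*/r)$ to the coefficient $\kappa$ of the cubed regret. This term is unavoidable whenever the weakly observable arms can be colored with boundedly many colors. On cycles, optimal regret takes $\Theta(\log N)$ plans against an adversary and $O(\log^*N)$ plans against i.i.d. losses.

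Our bounds match on all graphs when $r=1$, and for all $r$ on the families of Theorems 1 and 5. We do not claim that $\kappa$ is tight on every graph when $r$ is large. It remains open whether $O(\log N)$ plans give regret $O(R^*(T))$ on every bipartite graph. More sharply, is $R_r^*(T)^3=\Theta\big(R^*(T)^3+R_1^*(T)^3/r\big)$ on all of them?

## Appendix A. Proof of Lemmas 9–12

### A.1 Proof of Lemma 9

Let $\mathbf E_t$ denote expectation given the first $t-1$ rounds. These rounds determine $X^{(t)}$, $a_t$, $q_t$ and $b_t$. Apply Proposition 8 with $g=\hat\ell^{(t)}+b_t$, and let $\sigma_v$ be the supremum belonging to coordinate $v$. Fix $t$ and $v$, and abbreviate the corresponding coordinates by $x,\ell,\hat\ell,b,g,q$. We have $\mathbf E_t\hat\ell=\ell$ and $\mathbf E_t\hat\ell^2\le1/q$.

**Case $v\in W$.** Let $\beta=\eta a_t(v)\le\frac12$, so that $b=\beta/q$. Since $g\ge0$, the supremum may be restricted to $p\le x$. On $[0,x]$ we have $h(s)\le h(x)\le a_t(v)$, so there
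$$B_{t,v}(p,x)=\frac1\beta\Big(p\log\frac px-p+x\Big).$$
The maximizer is $p=xe^{-\beta g}$, which gives $\sigma_v=xg-\frac x\beta(1-e^{-\beta g})$. Using $1-\beta\ell\ge\frac12$,
$$\mathbf E_te^{-\beta\hat\ell}\le1-\beta\ell+\frac{\beta^2}{2q}\le(1-\beta\ell)\Big(1+\frac{\beta^2}q\Big)\le(1-\beta\ell)e^{\beta b}.$$
Thus $\mathbf E_te^{-\beta g}\le1-\beta\ell$, and $\mathbf E_t\sigma_v\le x(\ell+b)-x\ell=xb$.

**Case $v\in U$.** Here $\theta B_{t,v}(p,x)$ is the relative entropy of $\mathrm{Ber}(p)$ with respect to $\mathrm{Ber}(x)$. Maximizing over $p$ gives
$$\sigma_v=\frac1\theta\log\Big((1-x)e^{\theta\hat\ell x}+xe^{-\theta\hat\ell(1-x)}\Big).$$
By (2), $0\le\theta\hat\ell\le1$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ then gives $\sigma_v\le\theta x(1-x)\hat\ell^2$. By (2) again, $\mathbf E_t\sigma_v\le2\theta$.

**Summing up.** The left side of Proposition 8 has conditional expectation
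$$\langle X^{(t)}-\mathbf e,\ell^{(t)}\rangle+\langle X^{(t)},b_t\rangle-b_t(v^*).$$
The middle term cancels against our bound on $\sum_{v\in W}\mathbf E_t\sigma_v$. Hence
$$\langle X^{(t)}-\mathbf e,\ell^{(t)}\rangle\le\mathbf E_t\big[B_t(\mathbf e,X^{(t)})-B_t(\mathbf e,X^{(t+1)})\big]+b_t(v^*)+2N\theta.$$
Also $\mathbf E_t\ell^{(t)}(A_t)\le\langle X^{(t)},\ell^{(t)}\rangle+\gamma+N\theta$. Sum over $t$, regroup the divergences by their second argument, and drop the term $-B_T(\mathbf e,X^{(T+1)})\le0$. ∎

### A.2 Proof of Lemma 10

By (1) and $a_0\ge1$, each $v\in W\setminus\{v^*\}$ contributes at most $X^{(1)}(v)/\eta$. These arms contribute at most $1/\eta$ in total.

If $v^*\in W$, then $X^{(1)}(v^*)\ge x_0:=e^{-z(v^*)}/(2\kappa)$. Its contribution is at most
$$\frac1\eta\int_{x_0}^{1/\kappa}\frac{ds}{s\,z(v^*)}+\frac1\eta\int_{1/\kappa}^1\Big(\frac1L+\frac1{\sqrt{\kappa s}}\Big)\frac{ds}s\le\frac{2+1+2}\eta.$$

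Each $v\in U\setminus\{v^*\}$ contributes $-\frac1\theta\log(1-\frac1{2N})\le\frac1{N\theta}$. If $v^*\in U$, it contributes $\log(2N)/\theta$. ∎

### A.3 Proof of Lemma 11

We may assume $v^*\in W$. By (2) and the monotonicity of $D$,
$$\sum_tb_t(v^*)\le\frac{\eta D(a_T)}\gamma\sum_t\frac{a_t(v^*)}{a_{\bar t}(v^*)}.$$
Moreover,
$$D(a_T)\le D(a_0)+\|a_T-a_0\|_1\le K+L+\Gamma\le2K+\Gamma.$$
It remains to show that the sum of ratios is at most $6T$.

Call an epoch *bad* if the ratio exceeds 2 in one of its rounds. The other epochs contribute at most $2T$ in total. The priority of $v^*$ starts above $L/r$, never decreases, and more than doubles in each bad epoch. It is therefore at least $2^{i-1}L/r$ at the start of the $i$-th bad epoch. At the end of a bad epoch it is a value of $h$, so it is at most $L$ throughout that epoch. The $i$-th bad epoch thus contributes at most $\frac{2T}r\cdot r2^{1-i}$, and these contributions sum to at most $4T$. ∎

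### A.4 Proof of Lemma 12

Since $\psi''_{t,v}\le\psi''_{t-1,v}$, every coordinate contributes a nonnegative amount in every round. Suppose the priority of $v\in W\setminus\{v^*\}$ rises from $a$ to $a'$ in round $t$, and let $x=X^{(t)}(v)$. Then $a'=h(x)$. Hence $x\ge a'^2/\kappa$, and $h(s)=\sqrt{\kappa s}\le a'$ on $[0,a'^2/\kappa]$. By (1),
$$\begin{aligned}\eta\big(B_{t-1,v}(0,x)-B_{t,v}(0,x)\big)&\ge\int_0^{a'^2/\kappa}\Big(\frac1{\max\{a,\sqrt{\kappa s}\}}-\frac1{a'}\Big)ds\\&=\frac a\kappa+\frac{2(a'-a)}\kappa-\frac{a'}\kappa=\frac{a'-a}\kappa.\end{aligned}$$
Sum over $t$ and $v$. ∎

## Appendix B. Proof of Lemmas 13–15

### B.1 Proof of Lemma 13

Suppose $S$ is independent. Then every informative round pulls an arm outside $S$, whose loss is 1. Under $\mathbf P_0$ or $\mathbf P_v$, such a round has conditional expected regret at least $\frac12$ against $v\in S$. Every other round has nonnegative conditional expected regret. The claim follows.

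Suppose instead that there is one plan. Then the plan and $M$ depend only on the seed. Fix two distinct arms. For each of them, consider the constant loss sequence in which that arm has loss 0 and all others have loss 1. For a fixed seed, every exploration round costs 1 under at least one of the two sequences. Hence $\mathbf EM\le2R$. ∎

### B.2 Proof of Lemma 14

Under $\mathbf P_0$, the variable $\sum_v\pi(v)\rho_v$ has mean 1. By independence, its variance is at most $\frac1{64}$. So its mean absolute deviation is at most $\frac18$, which proves the first claim.

For the second claim, let $t\in J$. Two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_v\pi(v)\mathbf P_v(A_t=v)&\le\frac38+\sum_v\pi(v)\mathbf Q_v(A_t=v)\\&\le\frac38+\sum_v\pi(v)\sqrt{\mathbf E_0\rho_v^2}\,\sqrt{\mathbf P_0(A_t=v)}\le\frac12.\end{aligned}$$
Under $\mathbf P_v$, each round of $J$ with $A_t\ne v$ has conditional expected regret at least $\varepsilon$ against $v$. All other rounds contribute a nonnegative amount. Averaging over $\pi$ gives $R\ge\varepsilon|J|/2$. ∎

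### B.3 Proof of Lemma 15

Write $\delta=\delta^*(S)\ge1$, and suppose $\sum_ve^{-f(v)}<64$. Taking $z=f+\mathbf 1_S$ shows that $\kappa(S)\le D(f)+\delta+24$.

The inequality $s\le e^{s-1}$ gives $\log\delta\le f(v)+\delta e^{-f(v)-1}$ for each $v\in S$. Applying $D$ to both sides yields $\delta\log\delta\le D(f)+24\delta$.

Adding the two bounds gives $\Lambda(S)\le\Lambda(S)/2+49\delta$. Thus $\delta\log\delta\le\Lambda(S)\le98\delta$, and so $\Lambda(S)\le98e^{98}$. Any larger constant serves as $\Lambda_0$. ∎

## Appendix C. Proof of Lemma 16

Let $S$ be one side of the bipartition, so that $|S|=N/2\ge\max\{2,d\}$. By Proposition 7(2), we may assume that $d$ exceeds a large universal constant. Fix an unrestricted player with worst-case regret $R$. We use the instances of Section 4.1 with $J=\{1,\dots,T\}$, $\pi$ uniform on $S$, and
$$\tau_v=\tau=\Big\lfloor\frac{256dR}{|S|}\Big\rfloor,\qquad\varepsilon^2=\min\Big\{\frac14,\frac{|S|\log d}{2^{14}dR}\Big\}.$$
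By (3), $\mathbf E_0\rho_v^2\le d^{1/8}$ and $\mathbf E_0\rho_v^4\le d^{1/2}$. In particular, $\sum_v\pi(v)^2\mathbf E_0\rho_v^2\le d^{-7/8}\le\frac1{64}$.

Let $n_v'$ count the reads of $v$ in the first $\lfloor16R\rfloor$ informative rounds. Lemma 13 gives $\mathbf P_v(M>16R)\le\frac18$. The event $\{n_v'>\tau\}$ does not depend on the bits of $v$ after the first $\tau$. Hence
$$\mathbf P_v(n_v>\tau)\le\frac18+\mathbf E_0\big[\rho_v\mathbf 1[n_v'>\tau]\big].\tag{4}$$
Call $u\notin S$ *heavy* if $\sum_{w\in N_{\rm out}(u)}\rho_w>2d$. Call $v\in S$ *crowded* if it has a heavy neighbor.

**Crowded arms.** Independence and the bound $(\rho-1)^4\le\rho^4+1$ give
$$\mathbf E_0\Big(\sum_{w\in N_{\rm out}(u)}(\rho_w-1)\Big)^4\le3d^2\cdot2d^{1/2}.$$
So under $\mathbf P_0$, a given $u$ is heavy with probability at most $6d^{-3/2}$. A given $v$ is then crowded with probability at most $6d^{-1/2}$. By Cauchy–Schwarz,
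$$\mathbf E_0\big[\rho_v\mathbf 1[v\text{ is crowded}]\big]\le(6d^{-3/8})^{1/2}\le\frac18.$$

**Uncrowded arms.** A heavy vertex has no uncrowded neighbors. So in any round, the uncrowded arms that are read have total $\rho$-weight at most $2d$. On every run, therefore,
$$\frac1{|S|}\sum_{v\text{ uncrowded}}\rho_v\mathbf 1[n'_v>\tau]\le\frac{\sum_{v\text{ uncrowded}}\rho_vn'_v}{|S|(\tau+1)}\le\frac{2d\cdot16R}{|S|(\tau+1)}\le\frac18.$$

Averaging (4) over $v$ gives $\sum_v\pi(v)\mathbf P_v(n_v>\tau)\le\frac38$. By Lemma 14(2), $R\ge\varepsilon T/2$. Hence either $R\ge T/4$ or $R^3\ge2^{-16}\,T^2|S|(\log d)/d$. Both imply the lemma for sufficiently large $T$. ∎

## Appendix D. Proof of Proposition 17

We may assume $T\ge N$. Set
$$m=\lceil(T/N)^{2/3}\rceil,\qquad k_0=1,\qquad k_{i+1}=2^{k_i},\qquad N_i=\lceil N/k_i^4\rceil.$$
Initially all arms are candidates. While $N_i\ge2$, stage $i$ uses one plan. For each of the $N_i$ candidates, it pulls a fixed in-neighbor $mk_i^3$ times and records the candidate's empirical mean loss over those pulls. It keeps the $N_{i+1}$ candidates with the smallest empirical means. The last candidate is exploited until the game ends.

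There are $O(\log^*N)$ stages. Together they take at most $\sum_i2Nm/k_i=O(Nm)$ rounds, which bounds the regret if the game ends during a stage.

Let $v_i$ be the best candidate of stage $i$ and let $\mu_i$ be its true mean. Let $\zeta(v)$ be the estimation error of $v$ in this stage. If $v_i$ is discarded, every survivor $v$ has true mean at most $\mu_i+\zeta(v_i)-\zeta(v)$. So in all cases
$$\mu_{i+1}-\mu_i\le|\zeta(v_i)|+Y_i,$$
where $Y_i$ is the average of $|\zeta|$ over the survivors.

Condition on the earlier stages. For every $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\lambda\mathbf EY_i}\le\frac{2N_i}{N_{i+1}}\exp\Big(\frac{\lambda^2}{8mk_i^3}\Big).$$
Since $N_i/N_{i+1}\le16^{k_i}$, the choice $\lambda=k_i^2\sqrt m$ yields $\mathbf EY_i=O(1/(k_i\sqrt m))$. The same bound holds for $\mathbf E|\zeta(v_i)|$. Summing over $i$, the last candidate is $O(m^{-1/2})$ worse than the best arm in expectation. The regret is therefore $O(Nm+T/\sqrt m)=O(N^{1/3}T^{2/3})$. ∎
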